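# Sharp Brunn–Minkowski Inequalities with the Convex Hull and a Quantitative Theorem of the Alternative for Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We bound the size of a sum $A+B$ from below in terms of the convex hull of $A$, in every finite dimension and without assuming that either set is close to convex. For compact $A\subset R^d$ containing a homothetic copy of its convex hull with a given ratio, we find the exact minimum of $|A+B|$ for all positive values of $|co\,A|$ and $|B|$. For finite $A\subset Z^d$ with at least $d+2$ points whose differences generate $Z^d$, we prove a bound in terms of $\#A$, $\#B$ and $|co\,A|$. For all possible values of $\#A$ and $|co\,A|$, it is attained for infinitely many values of $\#B$. For compact sets of positive measure and $d\geqslant2$, we replace the error term in Ruzsa's inequality for nonconvex sets by a multiple of its fourth power, and show that this order is optimal. A quantitative theorem of the alternative follows for set-valued maps into $R^d$ whose image, after adding the ordering cone, is measurable and has positive measure.

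**Key words:** theorems of the alternative; set-valued maps; near convexity; Brunn–Minkowski inequality; sumsets; convex hull

In Ref. 1, Huang, Li and Chen extended the alternative theorem of Illés and Kassay (Ref. 2) to nearly convexlike set-valued maps. Both results rest on one fact: a set with nonempty interior which is closed under a single averaging operation fills the interior of its convex hull. To treat maps which are not nearly convexlike, one needs the quantitative law behind this fact. How much of the convex hull of $A$ is felt in a single sum $A+B$?

The stability theory of the Brunn–Minkowski inequality (Refs. 3, 4) deals with this question when the sets are already close to convex. Without such an assumption, sharp answers are known on the line. They are due to Ruzsa (Ref. 5) for measures, and to Lev (Ref. 6) and Grynkiewicz (Ref. 7) for integers. In $R^d$, with $v=|co\,A|$, Ruzsa (Ref. 8) proved
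$$|A+B|^{1/d}\geqslant |B|^{1/d}+v^{1/d}\left(1-c\,\eta^{1/2}\right),\qquad \eta=\frac{v}{|A|}\Big(\frac{v}{|B|}\Big)^{1/d},$$
where $c$ depends only on $d$. For finite sets, Ref. 9 gives the leading asymptotic term as $B$ grows. Gardner and Gronchi (Ref. 10) found the sharp bound when only the dimension of $co\,A$ is prescribed.

In this paper, we prove sharp inequalities in every dimension for sets with nonempty interior (Theorem 2.1) and for finite sets (Theorem 2.2). For $d\geqslant2$ we replace $\eta^{1/2}$ by $\eta^2$, which is the optimal order (Theorem 2.3). We then bound the measure of the right-hand sides for which the alternative fails (Theorem 3.1).

The proofs use several earlier ideas. Splitting a set into layers according to multiplicity comes from Refs. 5, 6. Matched partitions of two sets are used in Ref. 4, and we construct ours by the method of Ref. 11. When $B$ is an iterated sum of $A$, Theorem 2.2 is the toric case of the Castelnuovo–Harris estimate (Ref. 12). Kneser's theorem for fields was applied to a Freiman-type problem on curves in Ref. 13. Passing to initial terms is a standard device in the theory of Newton–Okounkov bodies.

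## 1 Notations and Preliminaries

We denote by $|X|$ the Lebesgue measure of $X$, by $\#X$ its cardinality, by $co\,X$ its convex hull, and by $int\,X$ its interior. Write $\mathbb N=\{0,1,2,\dots\}$, $x_+=\max\{x,0\}$ and $\|u\|=\sum_i|u_i|$. Let $e_1,\dots,e_d$ be the standard basis of $R^d$. Put $\Delta=\{0,e_1,\dots,e_d\}$ and $S=co\,\Delta$. The word "general" means outside a proper Zariski closed set.

**Definition 1.1** (See Ref. 1) A set $M$ is nearly convex if $\alpha M+(1-\alpha)M\subset M$ for some $\alpha\in(0,1)$. Let $D$ be a nonempty set and $Y_+$ a convex cone in a linear space $Y$. A map $F:D\to2^Y$ is nearly convexlike if, for some $\alpha\in(0,1)$, each set $\alpha F(x_1)+(1-\alpha)F(x_2)$ lies in some $F(z)+Y_+$.

**Definition 1.2** Let $0<h\leqslant L$. Let $\varphi:R\to[0,\infty)$ be bounded, log-concave, positive on $(0,L)$ and zero outside $[0,L]$. The *profiles* of $(\varphi,h)$ are
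$$\Psi_0(r)=\int_{-\infty}^r\varphi,\qquad \Psi_j(r)=\sum_{l\geqslant0}\binom{l+j-1}{j-1}\Psi_0(r-lh)\quad(j\geqslant1).$$

The profiles are continuous, vanish for $r\leqslant0$, and satisfy
$$\Psi_j(r)-\Psi_j(r-h)=\Psi_{j-1}(r).\tag{1}$$
Put $I_0=(0,L)$, and $I_j=(0,\infty)$ for $j\geqslant1$. Then $\Psi_j$ is strictly increasing on $I_j$, and it is unbounded if $j\geqslant1$. We define $T_j$ on the range of $\Psi_j$ by
$$T_j(0)=0,\qquad T_j(\Psi_j(r))=\Psi_j(r+h)\quad(r>0).$$

**Lemma 1.1** (See Ref. 14) In the grid graph on $\{0,\dots,q-1\}^d$, let $\Gamma_r=\{x\mid\|x\|\leqslant r\}$ for $r\in\mathbb N$. If $\#X\geqslant\#\Gamma_r$, then at least $\#\Gamma_{r+1}$ vertices are at distance at most one from $X$.

**Lemma 1.2** (See Ref. 15) Let $A\subset Z^d$ be finite. A general system of $d$ complex Laurent polynomials with exponents in $A$ has exactly $d!\,|co\,A|$ zeros in $(\mathbb C^*)^d$.

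**Lemma 1.3** (See Ref. 16, Proposition 18.10, applied $d$ times) Let $X$ be an irreducible complex projective variety of dimension $d$ which lies in no hyperplane. If $\Lambda$ is a general linear subspace of codimension $d$, then $X\cap\Lambda$ spans $\Lambda$.

**Lemma 1.4** (See Ref. 17) Let $K/E$ be a finite separable field extension with no field strictly between $E$ and $K$. For nonzero $E$-subspaces $U,V\subset K$, the span $UV$ of all products satisfies
$$\dim_E UV\geqslant\min\{[K:E],\ \dim_EU+\dim_EV-1\}.$$

## 2 Inequalities with the Convex Hull

In the first three lemmas, $(\varphi,h)$ is any pair as in Definition 1.2.

**Lemma 2.1**

1) For $j\geqslant0$, the ratio $\Psi_j(x-h)/\Psi_j(x)$ is nondecreasing on $I_j$.

2) For $j\geqslant1$, the function $\Phi$ defined by $\Phi(\Psi_{j-1}(x))=\Psi_j(x-h)$, $x\in I_{j-1}\cup\{0\}$, is nondecreasing and convex.

**Proof** The density of $\Psi_0$ is $\psi_0=\varphi$. For $j\geqslant1$, the density of $\Psi_j$ is $\psi_j=\sum_lw_l$, where $w_l(x)=\binom{l+j-1}{j-1}\varphi(x-lh)$. We claim that $q_j(x)=\psi_j(x-h)/\psi_j(x)$ is nondecreasing on $I_j\setminus hZ$.

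For $j=0$ this follows from log-concavity. For $j\geqslant1$, $q_j(x)$ is the mean, with weights $w_l(x)$, of the nondecreasing sequence $\kappa_0=0$, $\kappa_l=l/(l+j-1)$. If $x<x'$ and $l<l'$, log-concavity gives
$$w_{l'}(x')w_l(x)-w_{l'}(x)w_l(x')\geqslant0.$$
Multiplying by $\kappa_{l'}-\kappa_l$ and summing over $l<l'$, we get $q_j(x')\geqslant q_j(x)$.

The ratio in 1) is the mean of $q_j$ over $(0,x)$ with weight $\psi_j$, so it is nondecreasing. By (1), the slope of $\Phi$ at $\Psi_{j-1}(x)$ is $q_j(x)/(1-q_j(x))$ for almost all $x$. This gives 2). The proof is complete.

**Lemma 2.2** Let $j\geqslant1$. Let $(N_l)_{l\geqslant0}$ and $(N'_l)_{l\geqslant0}$ be finitely supported nonnegative sequences, with every $N_l$ in the range of $\Psi_{j-1}$. Suppose that
$$N'_l\geqslant T_{j-1}(N_l),\qquad N'_{l+1}\geqslant N_l\qquad(l\geqslant0).$$
Then $\sum_lN'_l\geqslant T_j(\sum_lN_l)$.

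**Proof** We may assume that $\sum N_l=\Psi_j(r)$ with $r>0$. Put $s=\sum N'_l-\sum N_l$. By (1), we must show that $s\geqslant\Psi_{j-1}(r+h)$. This is clear if $j=1$ and $s\geqslant\Psi_0(L)$, so we exclude that case.

Let $\sigma(x)=T_{j-1}(x)-x\geqslant0$ and $s_l=s-\sum_{i<l}\sigma(N_i)$. The hypotheses give
$$\sum_iN'_i\geqslant\sum_{i\leqslant l}T_{j-1}(N_i)+\sum_{i\geqslant l}N_i,$$
that is, $s_l\geqslant T_{j-1}(N_l)$. In particular, all $s_l$ lie in the domain of $\Phi$. We show that
$$\Phi(s_{l+1})\leqslant\Phi(s_l)-N_l.\tag{2}$$

This is trivial if $N_l=0$. Otherwise write $s_l=\Psi_{j-1}(x)$ with $x\in I_{j-1}$, and $N_l=\Psi_{j-1}(y)$. Then $0<y\leqslant x-h$. Put $N^*=\Psi_{j-1}(x-h)$ and $\theta=N_l/N^*\in(0,1]$. By Lemma 2.1 1), $\sigma(N_l)\geqslant\theta\sigma(N^*)=\theta(s_l-N^*)$. Hence
$$s_{l+1}\leqslant(1-\theta)s_l+\theta N^*.$$
Also $\Phi(s_l)-\Phi(N^*)=\Psi_j(x-h)-\Psi_j(x-2h)=N^*$. Now (2) follows from Lemma 2.1 2).

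Summing (2), we obtain $\Psi_j(r)\leqslant\Phi(s)$. If $s=\Psi_{j-1}(x_0)$, this says that $r\leqslant x_0-h$. The proof is complete.

**Lemma 2.3** Let $d\geqslant2$, $\tau(r)=(d!\,\Psi_d(r)/\Psi_0(L))^{1/d}$ and $\omega=L/h+(d+1)/2$. Then
$$\tau(r+h)\geqslant\tau(r)+1-(d-1)\,\omega^2/\tau(r)^2\qquad(r>0).$$

**Proof** Put $t=\tau(r)$. The assertion is trivial if $t\leqslant\omega$, so let $t>\omega$. Let $\xi$ be a random variable with density $\varphi/\Psi_0(L)$, and let $J=\lfloor(r-\xi)/h\rfloor$. Put $X=((J+1)\cdots(J+d))^{1/d}$ if $J\geqslant0$, and $X=0$ otherwise. Summing the binomial coefficients in Definition 1.2 gives $t^d=\mathbb EX^d$.

Since $(r-L)/h\leqslant X\leqslant r/h+(d+1)/2$, we have $|X-t|\leqslant\omega$. Thus $X>0$. The geometric mean is superadditive, so replacing $J$ by $J+1$ increases $X$ by at least one. Put $W=X/t$. By Hölder's inequality,
$$\tau(r+h)\geqslant(\mathbb E(X+1)^d)^{1/d}\geqslant\mathbb E\big((X+1)W^{d-1}\big)=t+\mathbb EW^{d-1}.$$
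For $w\geqslant0$,
$$\frac{(d-1)w^d+1}{d}-w^{d-1}=(d-1)\int_1^wu^{d-2}(u-1)\,du\leqslant\frac{d-1}{2}(1+w^d)(w-1)^2.$$
Since $\mathbb EW^d=1$ and $|W-1|\leqslant\omega/t$, we get $1-\mathbb EW^{d-1}\leqslant(d-1)\omega^2/t^2$. The proof is complete.

In the following, we consider sets with nonempty interior. For $0<\rho\leqslant1$, put
$$G(r)=|\{u\in[0,1]^d\mid\|u\|\leqslant r\}|,\qquad \Theta(r)=d!\sum_{l\geqslant0}\binom{l+d-1}{d-1}G(r-l\rho).$$
The density of $G$ is a convolution of indicator functions of intervals, so it is log-concave. Hence Definition 1.2 applies with $\Psi_0=G$, $L=d$ and $h=\rho$, and $\Theta=d!\,\Psi_d$.

**Lemma 2.4** Let $A_0=\rho S\cup\Delta$. If $B\subset R^d$ is compact and $|B|=|S|\Theta(r)$ with $r>0$, then $|A_0+B|\geqslant|S|\Theta(r+\rho)$.

**Proof** Let $H_j=R^j\times(R/Z)^{d-j}$, and denote the image of $A_0$ in $H_j$ again by $A_0$. We show by induction on $j$ that
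$$|X+A_0|\geqslant T_j(|X|)\quad\text{for all compact }X\subset H_j.\tag{3}$$
The case $j=d$ is the lemma.

First consider a set $X'\subset(Z/qZ)^d$. On each line in direction $e_i$, replace its section by the initial segment of $\{0,\dots,q-1\}$ of the same size. This does not increase $\#(X'+\Delta)$. Indeed, adding $\{0,e_i\}$ to a nonempty section of size $n$ gives at least $\min\{q,n+1\}$ points. After the replacement this bound is attained, and each section of the sum is a union of nested segments.

Finitely many such replacements produce a down-set. For a down-set, the sum with $\Delta$ is its closed neighborhood in the grid graph. By Lemma 1.1,
$$\#X'\geqslant\#\Gamma_n\ \Longrightarrow\ \#(X'+\Delta)\geqslant\#\Gamma_{n+1}.\tag{4}$$

Now let $X\subset H_0$ be compact, with $|X|=G(r)$ and $0<r\leqslant d$. Let $X'$ index the grid cubes of side $1/q$ which meet $X$. For $0<r'<r$ and large $q$, we have $\#X'\geqslant\#\Gamma_{\lfloor r'q\rfloor}$. Apply (4) $\lfloor\rho q\rfloor$ times. All the resulting cubes meet the compact set $X+\rho S$. Letting $q\to\infty$ and then $r'\to r$, we get (3) for $j=0$.

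Let $j\geqslant1$. The projection $H_j\to H_{j-1}$ has kernel $Ze_j$. For compact $X\subset H_j$, let $X_l$ be the set of points of $H_{j-1}$ having more than $l$ preimages in $X$. These sets are compact, only finitely many are nonempty, and $\sum_l|X_l|=|X|$. Moreover,
$$(X+A_0)_l\supset X_l+A_0,\qquad (X+A_0)_{l+1}\supset X_l.$$
The second inclusion holds because $0,e_j\in A_0$. The induction hypothesis and Lemma 2.2 give (3). The proof is complete.

**Theorem 2.1** Let $A,B\subset R^d$ be compact, with $v=|co\,A|>0$. Suppose that $A$ contains a translate of $\rho\,co\,A$, where $0<\rho\leqslant1$. If $|B|=v\,\Theta(r)$ with $r>0$, then
$$|A+B|\geqslant v\,\Theta(r+\rho).$$
For all $d,\rho,v,r$, equality holds for some such $A$ and $B$.

**Proof** Consider
$$B_r=\{m+u\mid m\in\mathbb N^d,\ u\in[0,1]^d,\ \rho\|m\|+\|u\|\leqslant r\}.$$
Then $|B_r|=|S|\Theta(r)$. Moving a unit from $u_i$ to $m_i$ does not increase $\rho\|m\|+\|u\|$, so $A_0+B_r\subset B_{r+\rho}$. By Lemma 2.4 and scaling, this gives the equality cases.

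If $\rho=1$, then $B_r=rS$ and $\Theta(r)=r^d$, and the assertion is the Brunn–Minkowski inequality. Let $\rho<1$. The homothety which maps $co\,A$ into $A$ has a fixed point in $co\,A$. Taking it as the origin, we have $0\in\rho\,co\,A\subset A$.

Let $P$ be the convex hull of $0$ and finitely many points of $A$, with $|P|>0$. Lift $0$ to height $0$, and lift the other vertices of $P$ to generic heights close to $1$. The lower convex hull gives a triangulation $S_1,\dots,S_n$ of $P$. It refines the subdivision into pyramids with apex $0$, so $0$ is a vertex of every $S_i$. Thus there are distinct linear functions $\ell_1,\dots,\ell_n$ such that
$$\ell_i\geqslant\ell_j\ \text{ on }S_i,\quad\text{for all }i,j.\tag{5}$$

Put $b_i=|B||S_i|/|P|$, and consider the function
$$w\longmapsto\int_B\max_i(\ell_i(y)-w_i)\,dy+\sum_ib_iw_i,\qquad w\in R^n.$$
It is unchanged when the same constant is added to all $w_i$, and it is coercive on $\{\min_iw_i=0\}$. Hence it has a minimum point $w$. Put
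$$C_i=\{y\mid\ell_i(y)-w_i\geqslant\ell_j(y)-w_j\ \text{for all }j\}.$$
These cells overlap in null sets, and the $i$-th partial derivative of the function is $b_i-|B\cap C_i|$. Therefore $|B\cap C_i|=b_i$.

Let $A_i$ consist of $\rho S_i$ and the vertices of $S_i$. Then $A_i\subset A$, and $A_i+(B\cap C_i)\subset C_i$ by (5). Define $r'$ by $\Theta(r')=|B|/|P|$. Applying Lemma 2.4 to each pair after a linear change of variables, we obtain
$$|A+B|\geqslant\sum_i|A_i+(B\cap C_i)|\geqslant|P|\,\Theta(r'+\rho).$$
Finally, let $|P|\to v$. The proof is complete.

If $A$ has no interior, a simplex of the triangulation may contain nothing of $A$ except its vertices. We therefore replace the triangulation by the zeros of a general polynomial system with exponents in $A$.

In Lemmas 2.5 and 2.6, $A\subset Z^d$ is finite, contains $0$ and generates $Z^d$. Put $L_0=d!\,|co\,A|$ and $h=\#A-d-1$. Take indeterminates $t_{ia}$ for $1\leqslant i\leqslant d$ and $a\in A\setminus\{0\}$, and put
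$$k=\mathbb C(t),\qquad K=k(x_1,\dots,x_d),\qquad y_i=\sum_{a\neq0}t_{ia}x^a,\qquad E=k(y_1,\dots,y_d).$$

**Lemma 2.5**

1) The $y_i$ are algebraically independent over $k$, and $[K:E]=L_0$.

2) There is no field strictly between $E$ and $K$.

3) The $E$-span of $\{x^a\mid a\in A\}$ has dimension at least $h+1$. In particular, $L_0\geqslant h+1$.

**Proof**

1) Let $\pi(t,x)=(t,y)$. This maps $\mathbb C^{d(\#A-1)}\times(\mathbb C^*)^d$ to $\mathbb C^{d\#A}$, and its fibers are the zero sets of all systems with exponents in $A$. By Lemma 1.2, $\pi$ is dominant of degree $L_0$.

2) Consider
$$\Omega=\{(t,x,x')\mid x\neq x',\ \pi(t,x)=\pi(t,x')\}.$$
Since $A$ generates $Z^d$, the vector $(x^a-x'^a)_{a\in A}$ is nonzero whenever $x\neq x'$. Hence $\Omega$ is a vector bundle of rank $d(\#A-2)$ over $\{x\neq x'\}$. It is therefore irreducible of dimension $d\#A$.

Suppose that $E\subsetneq E(w)\subsetneq K$. On a general fiber of $\pi$, the rational function $w$ takes $[E(w):E]\geqslant2$ values, each of them $[K:E(w)]\geqslant2$ times. Consider the two constructible subsets of $\Omega$ on which $w(t,x)$ and $w(t,x')$ are defined and are equal or different, respectively. Both dominate $\mathbb C^{d\#A}$, so both contain a dense open subset of $\Omega$. This is impossible, since they are disjoint.

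3) Let $X$ be the closure of the image of $x\mapsto(x^a)_{a\in A}$ in projective space. It is irreducible, has dimension $d$, and lies in no hyperplane. A general linear subspace of codimension $d$ meets $X$ only in the image of $(\mathbb C^*)^d$. By Lemma 1.3, the vectors $(x^a)_{a\in A}$ belonging to a general fiber of $\pi$ span a space of dimension $\#A-d$.

If 3) failed, the $x^a$ would satisfy $d+1$ independent linear relations over $E$. At a general point $(t,y)$, these would specialize to $d+1$ independent relations valid on the whole fiber, a contradiction. The proof is complete.

**Lemma 2.6** Let $B\subset Z^d$ be finite and nonempty. There are finitely supported functions $N,N':\mathbb N^d\to\{0,\dots,L_0\}$ with $\sum N=\#B$ and $\sum N'=\#(A+B)$, such that for all $m$ and $i$,
$$N'(m+e_i)\geqslant N(m),\qquad N'(m)\geqslant\min\{L_0,N(m)+h\}\ \text{ if }N(m)>0.\tag{6}$$

**Proof** By Lemma 2.5 1), there is a $k$-algebra embedding $\iota:E\to K[[z_1,\dots,z_d]]$ with $\iota(y_i)=y_i+z_i$. The constant term of $\iota(e)$ is $e$.

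Let $V$ be a finite-dimensional $k$-subspace of $K$, regarded as a space of constant series. Let $\widetilde V$ be its span over $\iota(E)$. Then $\dim_{\iota(E)}\widetilde V=\dim_kV$. Indeed, a relation among elements $v_j$ of a $k$-basis can be written as $\sum p_j(y+z)v_j=0$, with polynomials $p_j$ over $k$. Substituting $z-y$ for $z$ and comparing coefficients shows that all $p_j$ vanish.

Order $\mathbb N^d$ by total degree and then lexicographically. Let $V_m\subset K$ consist of the coefficients of $z^m$ in those elements of $\widetilde V$ which have no earlier term. This is an $E$-subspace of $K$. The $V_m$ are the successive quotients of a filtration of $\widetilde V$ with zero intersection. Hence
$$\sum_m\dim_EV_m=\dim_kV.$$
Since the order is compatible with addition, $U_nV_m\subset(UV)_{n+m}$ for any two such spaces $U,V$.

Now let $U$ and $V$ be spanned over $k$ by the monomials with exponents in $A$ and $B$, respectively. Then $\dim_kV=\#B$ and $\dim_kUV=\#(A+B)$. Put
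$$N(m)=\dim_EV_m,\qquad N'(m)=\dim_E(UV)_m.$$
Since $1,y_i\in U$, we have $z_i=\iota(y_i)\cdot1-y_i\in\widetilde U$. Thus $1\in U_{e_i}$, which gives the first inequality in (6). The space $U_0$ is the $E$-span of $U$, so the second follows from Lemmas 2.5 and 1.4. The proof is complete.

**Theorem 2.2** Let $A,B\subset Z^d$ be finite and nonempty. Suppose that $A-A$ generates $Z^d$ and that $h=\#A-d-1\geqslant1$. Let $L$ be a real number with $h\leqslant L\leqslant d!\,|co\,A|$, and put
$$\Psi(r)=\sum_{l\geqslant0}\binom{l+d-1}{d-1}\min\{L,(r-lh)_+\}.$$

1) If $\#B=\Psi(r)$ with $r$ real, then $\#(A+B)\geqslant\Psi(r+h)$.

2) For all integers $d,h,r\geqslant1$ and $L\geqslant h+1$, equality holds for some such $A,B$ with $d!\,|co\,A|=L$.

**Proof**

1) We may assume that $0\in A$. Use Definition 1.2 with $\varphi$ the indicator function of $[0,L]$, so that $\Psi=\Psi_d$. Let $\Psi_j^0,T_j^0$ be the corresponding functions for $L_0$. Then $T_0^0(x)=\min\{L_0,x+h\}$ for $0<x\leqslant L_0$.

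We have $T_1^0\geqslant T_1$. Indeed, if $x=\Psi_1^0(u)>0$, then $T_1^0(x)-x=\min\{L_0,u+h\}$. If $u\leqslant L$, then also $x=\Psi_1(u)$, so $T_1(x)-x=\min\{L,u+h\}$. If $u>L$, it suffices to note that $T_1(x)-x\leqslant L$.

Take $N,N'$ from Lemma 2.6. Let $N_j,N'_j$ be their sums over the first $j$ coordinates, regarded as functions of the remaining ones. The first inequality in (6) persists in each remaining coordinate. Lemma 2.2 gives $N'_1\geqslant T_1^0(N_1)\geqslant T_1(N_1)$. It then gives $N'_j\geqslant T_j(N_j)$ successively for $j=2,\dots,d$. The case $j=d$ is the assertion.

2) Take $A=\{0,e_1,2e_1,\dots,he_1,Le_1,e_2,\dots,e_d\}$ and
$$B_r=\{(j+Lm_1,m_2,\dots,m_d)\mid j\in\{0,\dots,L-1\},\ m\in\mathbb N^d,\ j+h\|m\|<r\}.$$
Then $\#B_r=\Psi(r)$. Adding an element of $A$ increases $j+h\|m\|$ by at most $h$, so $A+B_r\subset B_{r+h}$. The proof is complete.

For $d\geqslant2$ and $v=L/d!$, Theorem 2.2 and Lemma 2.3 yield
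$$\#(A+B)^{1/d}\geqslant(\#B)^{1/d}+v^{1/d}\left(1-(d-1)\Big(\frac{d!\,v}{h}+\frac{d+1}{2}\Big)^2\Big(\frac{v}{\#B}\Big)^{2/d}\right).\tag{7}$$

**Theorem 2.3** Let $d\geqslant2$ and $c_d=4(d-1)(d!)^2$.

1) If $A,B\subset R^d$ are compact sets of positive measure and $|A|\leqslant v\leqslant|co\,A|$, then
$$|A+B|^{1/d}\geqslant|B|^{1/d}+v^{1/d}\left(1-c_d\Big(\frac{v}{|A|}\Big)^2\Big(\frac{v}{|B|}\Big)^{2/d}\right).$$

2) For every integer $\lambda\geqslant2$, there are compact sets $A$ and $B_r$, with $v=|co\,A|=\lambda|A|$ and $|B_r|\to\infty$ as $r\to\infty$, such that
$$|A+B_r|^{1/d}\leqslant|B_r|^{1/d}+v^{1/d}\left(1-\Big(\frac{(d-1)(\lambda^2-1)}{24}+o(1)\Big)\Big(\frac{v}{|B_r|}\Big)^{2/d}\right).$$

**Proof**

1) Put $A_n=Z^d\cap(nA+[-1,1]^d)$, where $nA$ is the dilate of $A$, and define $B_n$ in the same way. Every point of $nA$ lies in a unit lattice cube whose vertices belong to $A_n$. Hence $A_n-A_n$ generates $Z^d$, and $|co\,A_n|\geqslant n^dv$. By compactness,
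$$n^{-d}\#A_n\to|A|,\qquad n^{-d}\#B_n\to|B|,\qquad\limsup_n n^{-d}\#(A_n+B_n)\leqslant|A+B|.$$
For large $n$ we have $1\leqslant\#A_n-d-1\leqslant d!\,n^dv$, so (7) applies with $n^dv$ in place of $v$. Divide by $n$, let $n\to\infty$, and use $(d+1)/2\leqslant d!\,v/|A|$.

2) Take
$$A=S\cup\{\lambda e_1\},\qquad B_r=\bigcup_{j\in\mathbb N,\ j\leqslant r}\big(j\lambda e_1+(r-j)S\big).$$
Then $v=\lambda|S|$ and $A+B_r\subset B_{r+1}$. In the slab $j\lambda\leqslant x_1<(j+1)\lambda$, the set $B_r$ coincides with its $j$-th simplex. Thus, for $r\geqslant\lambda$,
$$|B_r|=|S|\sum_{j\geqslant0}\big((r-j)_+^d-(r-j-\lambda)_+^d\big)=\frac v\lambda\sum_{j=0}^{\lambda-1}(r-j)^d.$$
Put $s=r-(\lambda-1)/2$. For large $s$ there is a convergent expansion in decreasing powers of $s$,
$$(|B_r|/v)^{1/d}=s+\frac{(d-1)(\lambda^2-1)}{24\,s}+\cdots.$$
Subtracting it from the expansion at $s+1$ gives the assertion. The proof is complete.

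Part 2) shows that the order of the error term is optimal. The constant $c_d$ is not claimed to be optimal, and for $d\geqslant2$ we do not determine the exact minimum of $|A+B|$ in terms of $|A|$, $|co\,A|$ and $|B|$ alone.

## 3 Theorem of the Alternative

In the following, $Y=Y_1\times Y_2=R^d$ with $d\geqslant2$. Let $Y_{i+}\subset Y_i$ be convex cones with $int\,Y_{1+}\neq\varnothing$, and let $Y_+^*$ be the dual cone of $Y_+=Y_{1+}\times Y_{2+}$. Let $F=(f,g):D\to2^Y$ be a set-valued map with nonempty image $F(D)$, and put
$$M=F(D)+(int\,Y_{1+})\times Y_{2+}.$$
For a right-hand side $b=(b_1,b_2)\in Y$, we consider two systems.

**System 1** $\exists\,x\in D$, s.t. $(b_1-f(x))\cap int\,Y_{1+}\neq\varnothing$ and $(b_2-g(x))\cap Y_{2+}\neq\varnothing$.

**System 2** $\exists\,y^*\in Y_+^*\setminus\{0\}$, s.t. $\langle y-b,y^*\rangle\geqslant0$ for all $y\in F(D)$.

Let $\mathcal E$ be the set of all $b$ for which neither system has a solution.

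**Lemma 3.1** $\mathcal E=int(co\,M)\setminus M$.

**Proof** System 1 has a solution exactly when $b\in M$. A solution of System 2 places $M$ in a half-space with $b$ on its boundary, so $b\notin int(co\,M)$.

Conversely, if $b\notin int(co\,M)$, there is $y^*\neq0$ with $\langle u-b,y^*\rangle\geqslant0$ on $M$. Take $u=y+sp$, where $y\in F(D)$, $p\in(int\,Y_{1+})\times Y_{2+}$ and $s>0$. Letting $s\to\infty$ gives $y^*\in Y_+^*$, since such $p$ are dense in $Y_+$. Letting $s\to0$ shows that $y^*$ solves System 2. The proof is complete.

**Theorem 3.1** (Quantitative Alternative Theorem) Suppose that $M$ is measurable. Let $Q$ be a polytope with vertices in $M$ such that $M_Q=M\cap Q$ has positive measure. Let $0<\alpha\leqslant1/2$, and suppose that $(\alpha M_Q+(1-\alpha)M_Q)\setminus M$ has outer measure at most $\delta|M_Q|$. Then
$$\frac{|\mathcal E\cap Q|}{|Q|}\leqslant\frac\delta\alpha+4e^4d\,c_d\,\alpha^2.$$

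**Proof** Let $\delta'>\delta$. Choose a compact set $A\subset M_Q$ which contains the vertices of $Q$ and satisfies $(1+\delta)|M_Q|\leqslant(1+\delta')|A|$. Then $co\,A=Q$ and $|\alpha A+(1-\alpha)A|\leqslant(1+\delta')|A|$.

Put $\lambda=\min\{e,|Q|/|A|\}$. Apply Theorem 2.3 to $\alpha A$ and $(1-\alpha)A$ with $v=\lambda\alpha^d|A|$. We get
$$1+\frac{\delta'}d\geqslant(1+\delta')^{1/d}\geqslant1-\alpha+\alpha\lambda^{1/d}-4c_d\,\alpha^3\lambda^{2+3/d}.$$
Here $\lambda^{2+3/d}\leqslant e^4$. By Lemma 3.1,
$$d(\lambda^{1/d}-1)\geqslant\ln\lambda\geqslant1-\frac{|A|}{|Q|}\geqslant\frac{|\mathcal E\cap Q|}{|Q|}.$$
Combining these inequalities and letting $\delta'\to\delta$ gives the assertion. The proof is complete.

Theorem 3.1 assumes no convexity of $F$ and no smallness of $\delta$. Its case $\delta=0$ recovers the main implication of Theorem 2.1 of Ref. 1 for measurable $M\subset R^d$.

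**Corollary 3.1** Suppose that $F$ is nearly convexlike and that $M$ is measurable with $|M|>0$. For every $b\in Y$, if System 1 has no solution, then System 2 has a solution.

**Proof** By Lemma 2.3 of Ref. 1, $M$ is nearly convex with some weight $\alpha$. By iteration, it is nearly convex with every weight $\alpha^n$. Apply Theorem 3.1 with weight $\alpha^n$ and $\delta=0$, and let $n\to\infty$. Exhausting $int(co\,M)$ by polytopes with vertices in $M$, we get $|\mathcal E|=0$.

Let $b\in int(co\,M)$. For almost all small $u$, both $b+(1-\alpha)u$ and $b-\alpha u$ belong to $M$. Their average with weights $\alpha$ and $1-\alpha$ is $b$, so $b\in M$. Hence $\mathcal E=\varnothing$. The proof is complete.
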